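# S-estimation in Unbalanced Models with Linear Covariance Structures: a Barrier for Minimization and a Minimax Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study S-estimation when the number of measurements and the covariance structure vary between subjects, as in unbalanced linear mixed effects models. We first show that the usual definitions of high breakdown estimators do not carry over. Suppose that the minimizer of a monotone criterion of Mahalanobis distances and covariance determinants is Fisher consistent for group-specific variances and does not depend on units of measurement. Then its breakdown point in the random intercept model with $k$ measurements and known mean is at most $1/k$.

We then define an estimator through pairwise comparisons, which reduces to the ordinary S-estimator in balanced models. For linear covariance structures and compact identifiable designs, it is Fisher consistent at the normal model, and its finite sample breakdown point has the same form as in the balanced case. When the design admits a positive uniform breakdown point, a suitable tuning attains the largest value possible for any functional. With that tuning, near a normal model with an interior parameter, the estimator is eventually unique and asymptotically normal. Its normal efficiency for the fixed effects can be brought arbitrarily close to one without lowering the breakdown point.

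## 1 Introduction

Repeated measurements are commonly described by a linear model
$$y_i=X_i\beta+u_i,$$
in which subject $i$ contributes $k_i$ responses with covariance matrix $V_i(\theta)$. We call the model balanced if $k_i$ and the function $V_i$ are the same for all subjects. Dropout, individual measurement times and unequal cluster sizes all destroy this property.

S-estimators go back to Rousseeuw and Yohai [20]. They were developed for multivariate location and scatter in [7, 11] and for mixed models in [4]. Lopuhaä, Gares and Ruiz-Gazen [14] give a general theory for balanced models and leave the unbalanced case open. The later theory of MM-estimators [12, 13] has the same restriction.

Several methods exist for unbalanced data. Chervoneva and Vishnyakov [3] propose generalized S-estimators for mixed models, but, as noted in [14], a high breakdown point has not been established for them. The estimator of [6] for missing data normalizes determinants by means of a preliminary scatter estimate. Trimmed likelihood has a general breakdown theory [17], but trimming biases the variance parameters and depends on the units in which each subject is measured.

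We show that the unbalanced problem contains a real obstruction, and then remove it. An S-estimator minimizes one determinant. In an unbalanced model there are many, and they must be combined. Theorem 1 shows that no monotone combination of distances and determinants is at once Fisher consistent, independent of units and highly robust. The breakdown point is then at most $1/k$, essentially the bound of Maronna [15] that S-estimators were designed to overcome.

The proof uses that a criterion orders the parameter values transitively. We therefore compare parameter values two at a time, and select the one that does best against its strongest rival. In balanced models this gives the estimator of [14]. In unbalanced models with a linear covariance structure and a compact set of designs, we obtain existence, Fisher consistency and the finite sample breakdown point. Near the normal model we also obtain the influence function and asymptotic normality. In addition, we determine for each design the largest uniform breakdown point of any functional, and show that the new functional attains it when tuned to the design. This optimality needs no equivariance assumption.

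Several ingredients come from other work.

- Minimax pairwise comparison is the principle of $\rho$-estimation [2], where likelihood ratios are compared.
- The score that we compare is modelled on the $\gamma$-divergence [9].
- The use of two cut-off values follows [21].
- The upper bound on the breakdown point is a two-point argument as in [8, 10]. Minimum distance functionals are known to attain bounds of this type.
- The cyclic argument for Theorem 1 resembles Milnor's characterization of the Laplace criterion [16].

Section 2 describes the model and Section 3 contains the impossibility theorem. The estimator is defined in Section 4. Section 5 treats existence and Fisher consistency, Section 6 the breakdown point, and Section 7 the local and asymptotic theory. Proofs are collected in the Appendix. We do not address computation.

## 2 Unbalanced models with structured covariances

A subject is a triple $s=(y,X,L)$. Here $y\in\mathbb R^k$, $X$ is a $k\times q$ matrix, and $L=(L_1,\dots,L_l)$ consists of known symmetric $k\times k$ matrices. The dimension $k$ may depend on the subject. Given the design $D=(X,L)$, the response has mean $X\beta$ and covariance matrix
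$$V_L(\theta)=\sum_{j=1}^l\theta_jL_j .$$
We allow $q=0$, in which case the mean is zero. The following is assumed throughout.

**(V1)** $L$ ranges over a compact set $\mathcal L$, involving finitely many values of $k$. For some closed convex cone $\mathcal K\subset\mathbb R^l$, the parameter set is
$$\Theta=\{\theta\in\mathcal K: V_L(\theta)\text{ is positive definite for all }L\in\mathcal L\}\ne\emptyset .$$

We write $\xi=(\beta,\theta)\in\Xi=\mathbb R^q\times\Theta$ and
$$d^2(s,\xi)=(y-X\beta)^TV_L(\theta)^{-1}(y-X\beta).$$

**Example 1.** In the linear mixed effects model, $V_L(\theta)=ZGZ^T+\sigma^2I_k$, with $G$ positive semidefinite and $\sigma^2>0$. Both $k$ and $Z$ depend on the subject. In this example we assume that each $Z$ has full column rank and fewer columns than rows.

**Example 2.** Under monotone dropout, a subject is observed on the first $k$ occasions of a common schedule. The mean and covariance of the complete response are unstructured, and $V_L(\theta)$ is the leading $k\times k$ block.

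**Example 3.** The subjects fall into $m$ groups, and $V_L(\theta)=\theta_jI_k$ in group $j$.

Statements about functionals involve a distribution $Q$ of the design, for which we assume the following.

**(C1)** $Q$ has compact support $\mathcal D$, the $L$-components of which make up $\mathcal L$. The linear map $\xi\mapsto(X\beta,V_L(\theta))_{D\in\mathcal D}$ is injective on $\mathbb R^{q+l}$.

The *normal model* $P_\xi$ is the distribution of $s$ when $D\sim Q$ and $y\mid D\sim N(X\beta,V_L(\theta))$. Every distribution of $s$ considered below has $L\in\mathcal L$. Contamination may be arbitrary in $y$ and, unless stated otherwise, in $X$. We put $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$.

## 3 A barrier for minimization problems

In this section all subjects have the same dimension $k\ge2$. Let $\rho$ increase continuously from $\rho(0)=0$ to $1$. The obvious extension of the S-functional minimizes
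$$\int\log\det V_L(\theta)\,dP\qquad\text{subject to}\qquad\int\rho(d(s,\xi))\,dP\le r. \tag{3.1}$$

This fails for every $\rho$ and $r\in(0,1)$, already in Example 1. Take $q=0$, $V_L(\theta)=\theta_1I_k+\theta_2z^2\mathbf 1\mathbf 1^T$ and true value $(1,1)$. Let $z=z_0$ with probability $p\in(0,r)$ and $z=1$ otherwise. For a large $c$ that does not depend on $z_0$, the point $(c,0)$ satisfies the constraint and has objective value $k\log c$. The true parameter has objective value at least $p\log(1+kz_0^2)$, so it is not a solution when $z_0$ is large.

One might hope to repair (3.1) with a different objective function. A *criterion* $\Phi$ assigns a value in $[-\infty,\infty]$ to each probability distribution on $[0,\infty)\times\mathbb R$. The corresponding functional minimizes, over $\xi$, the value of $\Phi$ at the distribution under $P$ of
$$\big(d^2(s,\xi),\ \log\det V_L(\theta)\big).$$
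The criterion is *monotone* if its value does not decrease when both coordinates are replaced by almost surely larger or equal ones. No additivity or continuity is required. Examples are (3.1), its minimum volume ellipsoid version, trimmed likelihood and the multivariate $t$ likelihood.

Consider $m$ equally likely groups that follow the same random intercept model, but are recorded in different known units $\nu_j>0$:
$$q=0,\qquad V_L(\theta)=\nu_j(\theta_1I_k+\theta_2\mathbf 1\mathbf 1^T)\ \text{ in group }j, \tag{3.2}$$
with $\theta_1>0$, $\theta_2\ge0$ and true value $\theta_0=(1,1)$.

**Theorem 1.** *Let $\Phi$ be a monotone criterion. Suppose that in Example 3, with $q=0$ and any number of equally likely groups, the true parameter is the unique minimizer at every normal model. Then for every $\epsilon>1/k$ and every compact $\mathcal C\subset\Theta$, there exist a model (3.2) and a distribution $P$ with $\|P-P_{\theta_0}\|_{TV}\le\epsilon$ at which no minimizer lies in $\mathcal C$.*

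*If the minimizers are unaffected by a change of units within a group, one may take all $\nu_j=1$. The breakdown point in the balanced random intercept model with known mean is then at most $1/k$.*

## 4 Definitions

We use a function $\rho(d)=1-\chi(d^2)$ with the following properties, which are assumed from now on.

**(R1)** $\chi$ is twice continuously differentiable on $[0,\infty)$, with $\chi(0)=1$, $\chi'<0$ on $[0,1)$ and $\chi=0$ on $[1,\infty)$.

**(R2)** $-u\chi'(u)/\chi(u)$ is non-decreasing on $[0,1)$.

Tukey's biweight, $\chi(u)=(1-u)_+^3$, satisfies both.

Fix $r\in(0,1)$, and let $U$ have the chi-square distribution with $k$ degrees of freedom. Determine $c_{0,k}$ from $\mathbb E\chi(U/c_{0,k}^2)=1-r$, and choose any $c_{1,k}\ge c_{0,k}$. The first cut-off governs the breakdown point and the second the efficiency. With $f_k(u)=\chi(u/c_{1,k}^2)$, define the positive constants
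$$\alpha_k=-\frac{\mathbb E[Uf_k'(U)]}{k\,\mathbb Ef_k(U)},\qquad w_k=-\frac{\mathbb E[Uf_k'(U)]}{2\,\mathbb E[Uf_k'(U)^2]}.$$
For $j=0,1$, write $\chi_j(s,\xi)=\chi(d^2(s,\xi)/c_{j,k}^2)$, so that $\chi_1\ge\chi_0$.

The *advantage* of $\xi'$ over $\xi$ at subject $s$ is
$$a(s;\xi,\xi')=w_k\left\{\chi_1(s,\xi')\,T_L(\xi,\xi')-\chi_1(s,\xi)\,T_L(\xi',\xi)\right\},$$
where
$$T_L(\xi,\xi')=\left(\frac{\det V_L(\theta)}{\det V_L(\theta')}\right)^{\alpha_k/2}.$$
It is antisymmetric in $(\xi,\xi')$. Unlike in (3.1), a rival is rewarded for a smaller determinant only at subjects that it fits.

For a distribution $P$, put
$$F(P)=\left\{\xi\in\Xi:\int\chi_0(s,\xi)\,dP=1-r\right\},\qquad A_P(\xi,\xi')=\int a(s;\xi,\xi')\,dP .$$
Points of $F(P)$ are called *feasible*. They satisfy the usual S-constraint with equality. The *minimax S-functional* $\xi(P)$ is a solution, with finite value, of
$$\min_{\xi\in F(P)}R_P(\xi),\qquad R_P(\xi)=\sup_{\xi'\in F(P)}A_P(\xi,\xi'). \tag{4.1}$$
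The *minimax S-estimator* is $\xi_n=\xi(\mathbb P_n)$, where $\mathbb P_n$ is the empirical measure of $\mathcal S_n=\{s_1,\dots,s_n\}$.

Problem (4.1) involves only distances and ratios of determinants. It is therefore regression and scale equivariant. It is also unaffected by a separate linear change of coordinates for each subject.

**Proposition 1.** *Suppose that the model is balanced and $c_{1,k}=c_{0,k}$. If the problem of minimizing $\det V(\theta)$ subject to $\int\rho(d(s,\xi)/c_{0,k})\,dP\le r$ has a solution, then its solutions are exactly those of (4.1).*

We shall use twice the following consequence of antisymmetry:
$$\xi\in F(P)\text{ and }A_P(\xi,\xi')<0\text{ for all }\xi'\in F(P)\setminus\{\xi\}\ \Longrightarrow\ \xi\text{ is the only solution.} \tag{4.2}$$
Indeed, in that case $R_P(\xi)=0$, while $R_P(\xi')\ge A_P(\xi',\xi)>0$.

## 5 Existence and Fisher consistency

The choice of the exponent $\alpha_k$ is explained by the next lemma.

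**Lemma 1.** *Let $z\sim N(0,I_k)$. The function*
$$\Gamma_k(\mu,\Sigma)=(\det\Sigma)^{-\alpha_k}\,\mathbb Ef_k\big((z-\mu)^T\Sigma^{-1}(z-\mu)\big),$$
*defined for $\mu\in\mathbb R^k$ and positive definite $\Sigma$, has its unique maximum at $(0,I_k)$. Its Hessian there is negative definite.*

The lemma applies to each subject separately, so the degree of imbalance is irrelevant.

**Theorem 2.** *Under (C1), for every $r\in(0,1)$ and $\xi_0\in\Xi$, the only solution of (4.1) at $P_{\xi_0}$ is $\xi_0$.*

Existence in finite samples requires a substitute for general position. Call a subset $J$ of the subjects *spanning* if

- (a) the map $\xi\mapsto(X_i\beta,V_{L_i}(\theta))_{i\in J}$ is injective on $\mathbb R^{q+l}$, and
- (b) there is a $\gamma>0$ such that, for all $\xi\in\Xi$, the bound $\max_{i\in J}d(s_i,\xi)\le1$ implies $V_L(\theta)\ge\gamma I$ for all $L\in\mathcal L$.

Let $\kappa(\mathcal S_n)$ be the largest size of a subset that is not spanning. It takes the place of the hyperplane count in [14].

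**Theorem 3.** *If $\kappa(\mathcal S_n)<n(1-r)$, then (4.1) has a solution at $\mathbb P_n$.*

Consider Example 1 with each $X_i$ of full column rank. Then (a) holds for every non-empty $J$. Let $\Pi_i$ be the projection on the orthogonal complement of the columns of $Z_i$. Since $d(s_i,\xi)\ge\|\Pi_i(y_i-X_i\beta)\|/\sigma$, property (b) holds as soon as
$$\min_\beta\sum_{i\in J}\|\Pi_i(y_i-X_i\beta)\|^2>0.$$
If the responses have a joint density given the designs, it follows that $\kappa(\mathcal S_n)\le q$ almost surely.

## 6 Global robustness: the breakdown point

### 6.1 Finite samples

Replace $m$ subjects of $\mathcal S_n$ by arbitrary triples $(y,X,L)$ with $L\in\mathcal L$. The estimator *resists* $m$ replacements if a solution always exists and all solutions stay in one compact subset of $\Xi$. The breakdown point $\epsilon_n^*$ is the smallest $m/n$ for which this fails.

**Theorem 4.** *If $0<r\le(n-\kappa(\mathcal S_n))/(2n)$, then $\epsilon_n^*=\lceil nr\rceil/n$, for every choice of $c_{1,k}\ge c_{0,k}$.*

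This is the value obtained in [14, Theorem 4] for balanced models. In the mixed model just discussed, $r=(n-q)/(2n)$ gives $\lfloor(n-q+1)/2\rfloor/n$.

### 6.2 The best possible breakdown point

In an unbalanced design, some parameters may affect only part of the subjects. To quantify this, write $V=V_L(\theta)$ and define
$$N_D(\xi,\xi')=\|V^{-1/2}X(\beta'-\beta)\|+\|V^{-1/2}V_L(\theta')V^{-1/2}-I\|,$$
using the spectral norm for matrices. Let $N=\max_{D\in\mathcal D}N_D$ and
$$\delta(Q)=\lim_{K\to\infty}\ \inf\big\{Q(N_D(\xi,\xi')>1):\ \xi,\xi'\in\Xi,\ N(\xi,\xi')\ge K\big\}.$$
Thus $\delta(Q)$ is the smallest proportion of subjects that is noticeably affected when two parameter values drift apart.

For an arbitrary functional $\hat\xi$ with values in $\Xi$, let
$$\operatorname{bias}(\epsilon)=\sup_{\xi_0\in\Xi}\ \sup_{\|P-P_{\xi_0}\|_{TV}\le\epsilon}\big\{N(\xi_0,\hat\xi(P))+N(\hat\xi(P),\xi_0)\big\}.$$
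If $\hat\xi(P)$ has several values we take the worst, and if it has none the bias is infinite. The *uniform breakdown point* $\epsilon^*(\hat\xi,Q)$ is the infimum of the $\epsilon\ge0$ for which the bias is infinite.

**Theorem 5.** *Suppose that (C1) holds.*

1. *Every functional satisfies $\epsilon^*(\hat\xi,Q)\le\delta(Q)/2$.*
2. *If $r<\delta(Q)$, the minimax S-functional satisfies $\epsilon^*\ge\min\{r,\delta(Q)-r\}$.*

*Hence, if $\delta(Q)>0$, the choice $r=\delta(Q)/2$ gives the largest possible uniform breakdown point.*

The constant is explicit in the standard cases, as verified in the Appendix.

| Model | $\delta(Q)$ |
|---|---|
| Example 1 with $X=Z$ or $q=0$ | $1$ |
| Example 1 with mean $Z\beta_j$ in treatment arm $j$ | probability of the smallest arm |
| Example 2 | probability of completing the schedule |

With $r=1/2$, the functional is Fisher consistent in Example 3, does not depend on units, and has breakdown point $1/2$ in model (3.2). For $k\ge3$, Theorem 1 shows that no monotone criterion has these three properties.

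## 7 Score equations, influence function and asymptotic normality

The gradient of $a(s;\xi,\xi')$ with respect to $\xi'$, at $\xi'=\xi$, is
$$\psi(s,\xi)=w_k\{\nabla\chi_1(s,\xi)-\alpha_k\chi_1(s,\xi)\nabla\log\det V_L(\theta)\}.$$
Let $\psi_0=\chi_0-(1-r)$, and let $\lambda$ be a Lagrange multiplier. For $\omega=(\xi,\lambda)$, put
$$\Psi(s,\omega)=\begin{pmatrix}\psi(s,\xi)+\lambda\nabla\psi_0(s,\xi)\\ \psi_0(s,\xi)\end{pmatrix},\qquad\Lambda_P(\omega)=\int\Psi(s,\omega)\,dP.$$
A solution of a minimax problem need not satisfy such equations. The next theorem shows that it does so throughout a nonparametric neighborhood of the normal model.

**Theorem 6.** *Suppose that (C1) holds, that $r<\delta(Q)$, and that $\xi_0$ is an interior point of $\Xi$. Let $b\ge\max_{\mathcal D}\|X\|$. There is an $\epsilon_0>0$ such that the following hold whenever $P(\|X\|\le b)=1$ and $\|P-P_{\xi_0}\|_{TV}\le\epsilon_0$.*

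1. *Problem (4.1) has a unique solution $\xi(P)$. There is a zero $\omega_P=(\xi(P),\lambda_P)$ of $\Lambda_P$ at which the derivative $\Lambda_P'$ is non-singular.*
2. *At each $s$ with $\|X\|\le b$, the influence function $\mathrm{IF}(s;P)$ exists. It consists of the first $q+l$ coordinates of $-\Lambda_P'(\omega_P)^{-1}\Psi(s,\omega_P)$.*
3. *For independent observations from $P$, almost surely $\xi_n$ exists and is unique for large $n$, and $\xi_n\to\xi(P)$. Moreover, $\sqrt n(\xi_n-\xi(P))$ is asymptotically normal with mean zero and covariance matrix $\mathbb E_P[\mathrm{IF}\,\mathrm{IF}^T]$.*

Define
$$e_k=\frac{(\mathbb E[Uf_k'(U)])^2}{k\,\mathbb E[Uf_k'(U)^2]},$$
the normal efficiency of the $k$-variate location S-estimator with cut-off $c_{1,k}$; see [11].

**Corollary 1.** *In Theorem 6, let $P=P_{\xi_0}$ and $V=V_L(\theta_0)$. The influence function for $\theta$ is bounded, and that for $\beta$ is bounded by a multiple of $\|X\|$. The limiting covariance of $\sqrt n(\beta_n-\beta_0)$ is*
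$$\big(\mathbb E[e_kX^TV^{-1}X]\big)^{-1}.$$
*As all $c_{1,k}\to\infty$, we have $e_k\to1$, and the limiting covariance of $\sqrt n(\xi_n-\xi_0)$ tends to the inverse Fisher information plus a matrix of rank at most one.*

So the efficiency for the fixed effects is at least $\min_ke_k$ for every design covered by the theorem. For balanced normal models with $c_{1,k}=c_{0,k}$, the formula agrees with [14].

## Appendix: Proofs and technical lemmas

### Proof of Theorem 1

Choose integers $1\le p<m$ with $1/k<p/m\le\epsilon$. For $u,\tau\in\mathbb R^m$, let $\varphi(u,\tau)$ be the value of $\Phi$ at the distribution of $(e^{u_j}U,\tau_j)$. Here $j$ is uniform on $\{1,\dots,m\}$ and independent of the chi-square variable $U$. Then $\varphi$ is non-decreasing in each coordinate.

In Example 3, compare the true values $\theta_j=e^{\tau_j/k}$ with the values $\theta_je^{-u_j}$. By assumption,
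$$\varphi(0,\tau)<\varphi(u,\tau-ku)\qquad\text{for all }\tau\text{ and all }u\ne0. \tag{A.1}$$

Suppose that the conclusion fails for $\mathcal C$. Choose $C>0$ such that, in model (3.2),
$$e^{-C}V_L(\theta_0)\le V_L(\theta)\le e^CV_L(\theta_0)\qquad\text{for }\theta\in\mathcal C.$$
This constant does not depend on the $\nu_j$. Let $\tau\in\mathbb R^m$ and $M>0$, and let $J$ be a set of $p$ groups. Choose $\nu_j$ so that $\log\det V_L(\theta_0)=\tau_j$ in group $j$.

Define $P$ by leaving the groups outside $J$ as they are. In the groups in $J$, let $y$ be the positive multiple of $\mathbf 1$ with $d^2(s,\theta_0)=e^MU$. Then $\|P-P_{\theta_0}\|_{TV}\le\epsilon$, so some minimizer lies in $\mathcal C$. By monotonicity, its criterion value is at least
$$\varphi(u,\tau-kC\mathbf 1),\qquad u=M\mathbf 1_J-C\mathbf 1\ne0.$$

Now take $\theta_1=1$ and $1+k\theta_2=e^M(1+k)$. This multiplies the eigenvalue in the direction $\mathbf 1$ by $e^M$ and leaves the others unchanged. The log-determinants become $\tau_j+M$, and $d^2\le U$ in every group. The criterion value is therefore at most $\varphi(0,\tau+M\mathbf 1)$. Together with (A.1), this gives
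$$\varphi(0,\tau-kC\mathbf 1+ku)<\varphi(u,\tau-kC\mathbf 1)\le\varphi(0,\tau+M\mathbf 1).$$
As $\tau$ is arbitrary, this can be rewritten as
$$\varphi\big(0,\tau+kM\mathbf 1_J-(M+2kC)\mathbf 1\big)<\varphi(0,\tau)\qquad\text{for all }\tau.$$

Apply this successively to the $m$ cyclic shifts of $J=\{1,\dots,p\}$, starting at $\tau=0$. Each group belongs to exactly $p$ shifts, so
$$\varphi\big(0,\{(kp-m)M-2kmC\}\mathbf 1\big)<\varphi(0,0).$$
Since $kp>m$, this contradicts monotonicity for large $M$. The last statement follows by dividing the responses in group $j$ by $\sqrt{\nu_j}$. ∎

### Proof of Proposition 1

A solution of the determinant problem satisfies the constraint with equality, since otherwise $\theta$ could be scaled down. Hence these solutions are exactly the minimizers of $\det V(\theta)$ on $F(P)$. Let $v>0$ be the minimum.

For feasible points, $A_P(\xi,\xi')=w_k(1-r)(T-T^{-1})$ with $T=T_L(\xi,\xi')$. Thus $R_P(\xi)$ equals this expression at $T=(\det V(\theta)/v)^{\alpha_k/2}$, which is strictly increasing in $\det V(\theta)$. ∎

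### Proof of Lemma 1

We drop the index $k$ and write $U=\|z\|^2$. The derivative of
$$(\det\Sigma)^{-\alpha}f\big((z-\mu)^T\Sigma^{-1}(z-\mu)\big)$$
at $(0,I)$, in the direction $(v,B)$, is
$$\dot p=-f'(U)(2v^Tz+z^TBz)-\alpha f(U)\operatorname{tr}B.$$
By the choice of $\alpha$ it has mean zero, so $(0,I)$ is a critical point of $\Gamma$.

An affine change of variables shows that the gradient at any $(\mu,\Sigma)$ has mean zero when $z\sim N(\mu,\Sigma)$. Differentiating this identity, we find that the Hessian of $\Gamma$ at $(0,I)$ is $-\mathbb E[\dot p\,\dot\ell]$, where
$$\dot\ell=v^Tz+\tfrac12(z^TBz-\operatorname{tr}B)$$
is the normal score. Write $B=B_0+tI$ with $\operatorname{tr}B_0=0$. Cross terms vanish after conditioning on $U$, and
$$\mathbb E[\dot p\,\dot\ell]=-2\,\mathbb E[f'(U)(v^Tz)^2]-\tfrac12\mathbb E[f'(U)(z^TB_0z)^2]+\tfrac12t^2\,\mathbb Ef(U)\operatorname{Cov}_f(h(U),U). \tag{A.2}$$
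Here $h(u)=-uf'(u)/f(u)$, and $\operatorname{Cov}_f$ refers to the distribution of $U$ reweighted by $f$. Under that distribution $h(U)$ has mean $\alpha k$. The function $h$ is non-decreasing by (R2) and non-constant by (R1), so the covariance is positive. Hence (A.2) is positive definite.

For the global statement, note that $f$ is a mixture of indicators of intervals $[0,u]$. By Anderson's theorem [1], the standard normal measure of a centered ellipsoid shifted by $t\mu$ is non-increasing in $t\ge0$. Thus $\Gamma(t\mu,\Sigma)$ is non-increasing in $t\ge0$. In view of the Hessian, $\Gamma(\mu,I)<\Gamma(0,I)$ for $\mu\ne0$.

It remains to treat $\mu=0$ and $\Sigma\ne I$. By rotation we may take $\Sigma=\operatorname{diag}(e^{t_1},\dots,e^{t_k})$. We use logarithmic coordinates, as in the unconditional case of [5]. With $\phi$ the standard normal density,
$$\Gamma(0,\Sigma)=2^ke^{-\alpha\sum_jt_j}\int_{\mathbb R^k}f\Big(\sum_je^{2x_j-t_j}\Big)\prod_j\phi(e^{x_j})e^{x_j}\,dx.$$
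By (R1) and (R2), $u\mapsto\log f(e^u)$ is concave and non-increasing. Since $\log\sum_je^{2x_j-t_j}$ is convex, the integrand is log-concave in $(x,t)$. Marginals of log-concave functions are log-concave [19], so $\log\Gamma(0,\Sigma)$ is concave in $t$. It has a non-degenerate critical point at $t=0$, which is therefore its only maximum. ∎

### Proof of Theorem 2

The point $\xi_0$ is feasible by the choice of $c_{0,k}$. Put $V_0=V_L(\theta_0)$, and associate with $\xi$ the pair
$$\mu=V_0^{-1/2}X(\beta-\beta_0),\qquad\Sigma=V_0^{-1/2}V_L(\theta)V_0^{-1/2}.$$
Define $(\mu',\Sigma')$ in the same way from $\xi'$. Conditioning on the design gives
$$A_{P_{\xi_0}}(\xi,\xi')=\int w_k(\det\Sigma\det\Sigma')^{\alpha_k/2}\{\Gamma_k(\mu',\Sigma')-\Gamma_k(\mu,\Sigma)\}\,dQ. \tag{A.3}$$
If $\xi'\ne\xi_0$, then (C1) and continuity imply that $(\mu',\Sigma')\ne(0,I)$ with positive probability. Lemma 1 gives $A_{P_{\xi_0}}(\xi_0,\xi')<0$, and (4.2) applies. ∎

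### Proof of Theorems 3 and 4

By dominated convergence, $F(P)$ is closed in $\Xi$ and $A_P$ is continuous. Hence $R_P$ is lower semicontinuous. A solution therefore exists as soon as some set $\{\xi\in F(P):R_P(\xi)\le C\}$ is non-empty and contained in a compact subset of $\Xi$.

Write $\kappa=\kappa(\mathcal S_n)$. We show that the estimator resists $m$ replacements if
$$m<nr\qquad\text{and}\qquad m+\kappa<n(1-r). \tag{A.4}$$
The case $m=0$ is Theorem 3. Let $P$ be the empirical measure of the corrupted collection. None of the constants below depends on the replacements.

*Feasible points do not implode.* Choose $\eta>0$ with $n(1-r)-n\eta>m+\kappa$. If $\xi$ is feasible, more than $m+\kappa$ subjects have $\chi_0(s_i,\xi)>\eta$. The original subjects among them form a spanning set $J(\xi)$, on which $d\le\bar c=\max_kc_{0,k}$. Apply (b) to $(\beta,\bar c^2\theta)$. As $\mathcal S_n$ has finitely many subsets, there is a $\gamma_1>0$ such that
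$$V_L(\theta)\ge\gamma_1I\qquad\text{for all }\xi\in F(P),\ L\in\mathcal L. \tag{A.5}$$

*A reference point.* Fix $\theta^*\in\Theta$ and consider $\sum_i\chi_0(s_i,(0,t\theta^*))$. By (b), at most $\kappa$ original subjects have $y_i=0$. So the limit of the sum as $t\downarrow0$ is at most $m+\kappa<n(1-r)$. Since $n-m>n(1-r)$, the sum exceeds $n(1-r)$ at some $t_1$ that does not depend on the replacements.

Hence $\xi^*=(0,t\theta^*)$ is feasible for some $t\le t_1$. By (A.5), there is a constant $C$ with $w_kT_L(\xi^*,\xi')\le C$ for all feasible $\xi'$ and all $L$. In particular, $R_P(\xi^*)\le C$.

*No explosion.* Let $\xi$ be feasible with $R_P(\xi)\le C$. From $A_P(\xi,\xi^*)\le C$ we get
$$\frac1n\sum_iw_{k_i}\chi_1(s_i,\xi^*)\,T_{L_i}(\xi,\xi^*)\le2C.$$
For $i\in J(\xi^*)$ we have $\chi_1(s_i,\xi^*)>\eta$, so $\det V_{L_i}(\theta)$ is bounded. By (A.5), $V_{L_i}(\theta)$ is bounded, and by (a) so is $\theta$. The bound $d\le\bar c$ on $J(\xi)$ then bounds $X_i\beta$ on that set, and (a) bounds $\beta$. Together with (A.5), this confines $\xi$ to a fixed compact subset of $\Xi$.

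*The breakdown point.* Under the condition of Theorem 4, every $m\le\lceil nr\rceil-1$ satisfies (A.4). Conversely, replace $m=\lceil nr\rceil$ subjects by $(y,0,L)$ and let $\|y\|\to\infty$. If solutions remained in a compact set, the new subjects would eventually have $\chi_0=0$. Feasibility would then force $m=nr$ and $d=0$ for all $n-nr>\kappa$ remaining subjects. These distances stay zero when $\theta$ is scaled down, which contradicts (b). ∎

### Proof of Theorem 5

Write $\delta=\delta(Q)$. The set $\Xi$ is convex, and $N_D(\xi,\xi+t(\xi'-\xi))=tN_D(\xi,\xi')$ for $0\le t\le1$. It follows that, for every $M>0$,
$$\lim_{K\to\infty}\inf\{Q(N_D(\xi,\xi')>M):N(\xi,\xi')\ge K\}=\delta. \tag{A.6}$$
Indeed, the left side is non-increasing in $M$. Shortening a pair by the factor $M_1/M_2$, for $M_1<M_2$, shows that it is also non-decreasing.

Let $\|P-P'\|_*$ be the supremum of $|P(B)-P'(B)|$ over all sets of the form
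$$\{\chi_0(s,\xi)>t\}\qquad\text{or}\qquad\{\det V_L(\theta)>t\det V_L(\theta')\}.$$
This is at most the total variation distance, and it bounds $|\int\chi_0(s,\xi)\,d(P-P')|$.

**Lemma A.1.** *Let $r+\epsilon<\delta$ and $\|P-P_{\xi_0}\|_*\le\epsilon$. The following hold with constants that do not depend on $\xi_0$ or $P$.*

1. *There is a $K$ such that $N(\xi,\xi_0)\le K$ for all $\xi\in F(P)$.*
2. *For all $K'$ and $C$ there is a $K''$ such that $A_P(\xi,\xi')>C$ whenever $\xi,\xi'\in F(P)$, $N(\xi_0,\xi')\le K'$ and $N(\xi_0,\xi)>K''$.*

*Proof.* Put $\eta=(\delta-r-\epsilon)/2$, $V=V_L(\theta)$ and $V_0=V_L(\theta_0)$.

For part 1, consider the auxiliary point $\tilde\xi=(\beta_0,\theta+\theta_0)\in\Xi$. Under $P_{\xi_0}$ and given $D$, the vector $V^{-1/2}(y-X\beta)$ is normal. Its mean $\mu$ and covariance $\Sigma$ satisfy
$$\|\mu\|+\|\Sigma\|=N_D(\xi,\tilde\xi).$$
Suppose that this exceeds $M>2\bar c$. If $\|\Sigma\|\ge M/2$, projection on the top eigenvector shows that the event $d\le\bar c$ has probability at most $2\bar c/\sqrt{\pi M}$. Otherwise $\|\mu\|>M/2$, and Chebyshev's inequality in the direction of $\mu$ gives the bound $(M/2)/(M/2-\bar c)^2$.

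Fix $M$ so that both bounds are below $\eta$. For feasible $\xi$,
$$1-r-\epsilon\le\int\chi_0(s,\xi)\,dP_{\xi_0}\le1-Q(N_D(\xi,\tilde\xi)>M)+\eta.$$
Thus $Q(N_D(\xi,\tilde\xi)>M)\le\delta-\eta$, and (A.6) bounds $N(\xi,\tilde\xi)$. Finally, $N(\xi,\xi_0)\le N(\xi,\tilde\xi)+1$.

For part 2, part 1 gives $V_0\le(1+K)V$ for all $L$. If $t$ is the largest eigenvalue of $V_0^{-1}V$, then
$$N_D(\xi_0,\xi)\le K\sqrt t+t+1,\qquad\frac{\det V}{\det V_0}\ge t(1+K)^{1-k}.$$
Let $M$ be arbitrary and $B=\{\det V>M\det V_0\}$. By these inequalities and (A.6), $Q(B)\ge\delta-\eta$ as soon as $N(\xi_0,\xi)$ is large enough. Since $\xi'$ is feasible,
$$\int_B\chi_1(s,\xi')\,dP\ge P(B)-\int(1-\chi_0(s,\xi'))\,dP\ge\delta-\eta-\epsilon-r=\eta.$$
On $B$ we have $\det V/\det V_L(\theta')\ge M(1+K')^{-k}$. Everywhere, $\det V_L(\theta')/\det V\le\{(1+K)(1+K')\}^k$. So the first term of $A_P(\xi,\xi')$ tends to infinity with $M$, uniformly, while the second stays bounded. ∎

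*Proof of part 2 of the theorem.* Let $\epsilon<\min\{r,\delta-r\}$ and $\|P-P_{\xi_0}\|_{TV}\le\epsilon$. The function
$$t\mapsto\int\chi_0(s,(\beta_0,t\theta_0))\,dP_{\xi_0}$$
increases from $0$ to $1$ and does not depend on $\xi_0$. Since $\epsilon<\min\{r,1-r\}$, the point $\xi^*=(\beta_0,t\theta_0)$ is feasible at $P$ for some $t\le t_1$, where $t_1$ does not depend on $\xi_0$ or $P$.

Lemma A.1(1) gives $R_P(\xi^*)\le C$, uniformly. Apply Lemma A.1(2) with $\xi'=\xi^*$. Every feasible $\xi$ with $R_P(\xi)\le C$ then lies in
$$\mathcal C=\{\xi\in\Xi:N(\xi,\xi_0)\le K,\ N(\xi_0,\xi)\le K''\}. \tag{A.7}$$
This set is bounded by (C1), and $V_L(\theta)\ge V_L(\theta_0)/(1+K)$ on it. Hence it is compact. Solutions therefore exist, and $\operatorname{bias}(\epsilon)\le K+K''$.

*Proof of part 1 of the theorem.* Let $\epsilon>\delta/2$. If $N_D(\xi,\xi')\le\eta$, the two conditional normal distributions are within total variation distance $\zeta(\eta)$, where $\zeta(\eta)\to0$ as $\eta\downarrow0$. This follows by standardizing, since only finitely many dimensions occur.

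Fix $\eta$ with $\delta+\eta+\zeta(\eta)\le2\epsilon$. By (A.6), there are pairs with $N(\xi,\xi')$ arbitrarily large and $Q(N_D>\eta)\le\delta+\eta$. For such a pair, $P=(P_\xi+P_{\xi'})/2$ lies within $\epsilon$ of both models.

Suppose that $b_0=\operatorname{bias}(\epsilon)$ is finite. Then $\hat\xi=\hat\xi(P)$ satisfies $N(\xi,\hat\xi)\le b_0$ and $N(\hat\xi,\xi')\le b_0$. The first inequality gives $V_L(\hat\theta)\le(1+b_0)V_L(\theta)$. Hence $N(\xi,\xi')\le b_0+(1+b_0)b_0$, a contradiction. ∎

### The values of $\delta(Q)$ in Section 6.2

In Example 1, use $(Z^TZ)^{-1}Z^Ty$ together with orthonormal coordinates on the complement of the columns of $Z$. The covariance matrix becomes $\operatorname{diag}(G+\sigma^2(Z^TZ)^{-1},\sigma^2I)$. By compactness, it lies between fixed multiples of $\operatorname{diag}(G+\sigma^2I,\sigma^2I)$. The mean in arm $j$ becomes $(\beta_j,0)$.

So the numbers $1+N_D(\xi,\xi')$ are comparable within an arm, uniformly in $\xi,\xi'$. A large $N$ therefore forces $N_D>1$ on a whole arm. Changing one $\beta_j$ affects only that arm. This gives the first two rows, the first being the case of a single arm.

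In Example 2, passing to a marginal cannot increase either term of $N_D$. Thus $N_D=N$ for subjects who complete the schedule. Changing the last mean affects no one else. ∎

### Proof of Theorem 6

Write $P_0=P_{\xi_0}$, $\omega_0=(\xi_0,0)$ and $C_P(\xi)=\int\psi_0(s,\xi)\,dP$.

*The derivative at the model.* By (A.3), Lemma 1 and (C1), the function $A_{P_0}(\xi_0,\cdot)$ has gradient zero and a negative definite Hessian $-H$ at $\xi_0$. Also,
$$\int\psi(s,\xi)\,dP_0=\int w_k(\det\Sigma)^{\alpha_k}\nabla_\xi\Gamma_k(\mu,\Sigma)\,dQ$$
vanishes at $\xi_0$ and has derivative $-H$ there. The vector $g=\nabla C_{P_0}(\xi_0)$ is non-zero, because $C_{P_0}$ has positive derivative in the direction $(0,\theta_0)$. Thus $\Lambda_{P_0}(\omega_0)=0$, and
$$D_0=\Lambda_{P_0}'(\omega_0)=\begin{pmatrix}-H&g\\ g^T&0\end{pmatrix}$$
is non-singular.

Choose closed balls $W$ around $\omega_0$ and $W_0\subset\Xi$ around $\xi_0$, with the same small radius, such that for $\omega\in W$ and $\xi'\in W_0$,
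$$\|I-D_0^{-1}\Lambda_{P_0}'(\omega)\|\le\tfrac14,\qquad\nabla^2_{\xi'}\{A_{P_0}(\xi,\xi')+\lambda C_{P_0}(\xi')\}\le-\tfrac12H. \tag{A.8}$$
Fix $0<\epsilon<\delta-r$. Let $\mathcal C$ be the set (A.7), with the constants that Lemma A.1 provides for $C=0$ and $K'=\max_{W_0}N(\xi_0,\cdot)$.

*A distance that controls the problem.* Let $\mathcal F$ consist of the indicators defining $\|\cdot\|_*$, and of $a(\cdot;\xi,\xi')$ and $\psi_0(\cdot,\xi)$ with their parameter derivatives up to order two, for $\xi,\xi'\in\mathcal C\cup W_0$. By (R1), these functions are uniformly bounded on $\{\|X\|\le b\}$. For distributions on that set,
$$\|P-P'\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\int f\,d(P-P')\Big|$$
is therefore at most a constant times $\|P-P'\|_{TV}$.

Moreover, $\|\mathbb P_n-P\|_{\mathcal F}\to0$ almost surely. For each $k$, the sets defining $\|\cdot\|_*$ are positivity sets of polynomials in $s$ of bounded degree, as one sees after multiplying $d^2$ by $\det V_L(\theta)$. Such classes satisfy the uniform law of large numbers [18, Chapter II]. So do the remaining functions, which are bounded and continuous in a compact parameter.

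*A zero of the score equations.* Let $\|P-P_0\|_{\mathcal F}$ be small. By (A.8), the map $\omega\mapsto\omega-D_0^{-1}\Lambda_P(\omega)$ sends $W$ into itself, and its derivative has norm at most $1/2$. So $\Lambda_P$ has exactly one zero $\omega_P=(\xi_P,\lambda_P)$ in $W$, and $\Lambda_P'$ is non-singular on $W$. For two such distributions,
$$\|\omega_{P'}-\omega_P\|\le2\|D_0^{-1}\Lambda_{P'}(\omega_P)\|. \tag{A.9}$$
In particular, $\xi_P$ is feasible, and $\xi_P\to\xi_0$ as $\|P-P_0\|_{\mathcal F}\to0$.

*This zero defeats every rival.* Let $\xi'\ne\xi_P$ be feasible. There are three cases.

- Let $\xi'\in W_0$. By (A.8), the function $A_P(\xi_P,\cdot)+\lambda_PC_P(\cdot)$ is strictly concave on $W_0$. Its value and gradient vanish at $\xi_P$. Since $C_P(\xi')=0$, we get $A_P(\xi_P,\xi')<0$.
- Let $\xi'\notin\mathcal C$. Lemma A.1 gives $A_P(\xi',\xi_P)>0$, so $A_P(\xi_P,\xi')<0$.
- Let $\xi'\in\mathcal C\setminus W_0$. By the proof of Theorem 2, $A_{P_0}(\xi_0,\cdot)$ is bounded above by a negative constant on the compact closure of this set. Hence $A_P(\xi_P,\xi')<0$ throughout the set when $\|P-P_0\|_{\mathcal F}$ is small.

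By (4.2), $\xi_P$ is the only solution. This proves part 1. For small $\epsilon_0$, the same argument applies almost surely to $\mathbb P_n$ for large $n$, and to $(1-h)P+h\delta_s$ for small $h$.

*Expansions.* Let $P'$ be one of these two distributions. By (A.9), $\omega_{P'}\to\omega_P$. Since $\Lambda_{P'}'\to\Lambda_P'$ uniformly on $W$, integration along the segment from $\omega_P$ to $\omega_{P'}$ gives
$$\omega_{P'}-\omega_P=-\{\Lambda_P'(\omega_P)+o(1)\}^{-1}\int\Psi(\cdot,\omega_P)\,dP'.$$
For $P'=(1-h)P+h\delta_s$, the integral is $h\Psi(s,\omega_P)$, which proves part 2. For $P'=\mathbb P_n$, it is an average of bounded independent vectors with mean zero. The central limit theorem proves part 3. ∎

### Proof of Corollary 1

Inverting $D_0$ gives
$$\mathrm{IF}=H^{-1}\psi-H^{-1}g\,\frac{\psi_0+g^TH^{-1}\psi}{g^TH^{-1}g}. \tag{A.10}$$
This holds for every $X$, since $b$ is arbitrary. By (A.2), $H$ is block diagonal with respect to $(\beta,\theta)$, and the $\beta$-part of $g$ vanishes by symmetry. So the influence function for $\theta$ involves only $\psi_0$ and $\psi_\theta$, which are bounded. That for $\beta$ is $H_\beta^{-1}\psi_\beta$, where
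$$\psi_\beta=-2w_kf_k'(d^2)\,X^TV^{-1}(y-X\beta_0)$$
is bounded by a multiple of $\|X\|$. By (A.2) and the choice of $w_k$,
$$H_\beta=\mathbb E[\psi_\beta\psi_\beta^T]=\mathbb E[e_kX^TV^{-1}X],$$
which gives the stated covariance.

Let all $c_{1,k}\to\infty$. Then $c_{1,k}^2f_k'(u)\to\chi'(0)<0$ boundedly. Hence $e_k\to1$, and $-w_kf_k'$ and $w_k\alpha_kf_k$ both tend boundedly to $1/2$. It follows that $\psi$ converges in $L^2$ to the normal score vector $\dot\ell$, and that $H=\mathbb E[\psi\dot\ell^T]$ converges to the Fisher information $\mathcal I$.

Differentiating $\int\psi_0(s,\xi)\,dP_\xi=0$ gives $\mathbb E[\psi_0\dot\ell]=-g$. So $\psi_0+g^T\mathcal I^{-1}\dot\ell$ is uncorrelated with $\dot\ell$. The covariance of (A.10) therefore tends to $\mathcal I^{-1}$ plus a multiple of $\mathcal I^{-1}gg^T\mathcal I^{-1}$. ∎
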